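# Log-Sum-Exponential Matching for Off-Policy Learning under Arbitrary Oblivious Reward Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for off-policy learning from heavy-tailed rewards deteriorate with the tail and become trivial when the mean ceases to exist. We show that this is avoidable when the heavy tail comes from additive noise that is independent of the clean log. The noise may be unknown, asymmetric, dependent across rounds and without moments. We require only that a fraction $\alpha>0$ of its values lie in some interval of length one.

We introduce an estimator that matches log-sum-exponential (LSE) operators at imaginary parameters, and we prove matching upper and lower regret bounds for each fixed $\alpha<1$. For bounded clean rewards and square-integrable importance weights, the minimax regret has order $n^{-1/2}\log n/\log\log n$. If the weights have only a $(1+\epsilon)$-th moment with $\epsilon<1$, the noiseless rate $n^{-\epsilon/(1+\epsilon)}$ is preserved. If the clean rewards have only a $(1+\kappa)$-th moment, the rate is $n^{-\kappa/(2+2\kappa)}$. We also construct a bounded surrogate reward that gives nearly square-root regret in adversarial contextual bandits under any i.i.d. additive noise.

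## 1 Introduction

Off-policy evaluation (OPE) and off-policy learning (OPL) use a log of contexts, actions, propensities and rewards to assess and select policies that were never deployed. The basic tool is inverse propensity weighting. Its variance has motivated many clipped and smoothed estimators (Swaminathan & Joachims, 2015; Metelli et al., 2021; Gabbianelli et al., 2024; Sakhi et al., 2024).

Behnamnia et al. (2025) addressed a second difficulty: the logged rewards may themselves be noisy and heavy-tailed. Their LSE estimator has regret $O(n^{-\epsilon/(1+\epsilon)})$ when the weighted reward has a bounded $(1+\epsilon)$-th moment. This rate degenerates as $\epsilon\to0$. Their bound for noisy rewards also contains a total variation term that does not decrease with $n$.

*Oblivious noise:* These bounds let the noise depend on the context and the action. A market-wide move or a logging fault may instead add a number to the reward regardless of who was served and what was chosen. We ask what such noise costs when its size is unrestricted and it may affect almost every record.

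*Means without a model:* Policies are ranked by their mean clean rewards. Their reward distributions have different shapes, so medians and ranks can order them incorrectly. Contexts need not repeat, so the noise cannot be removed by replaying an action.

### 1.1 Contributions

**First,** we propose LSE matching, which compares policies without estimating the noise. Its analysis rests on a new inequality that bounds $|f'(0)|$ in terms of the product of $f$ with an unknown characteristic function (Lemma 5.3).

**Second,** we determine the minimax regret in the sample size, the size of the policy class and the coverage (Theorems 5.5 and 5.6). The upper bounds require coverage of the comparator only. The lower bounds hold even when the noise law is known.

**Third,** we learn a reward transformation of size $O(\log n)$ whose expectation is nearly the clean reward plus a constant, even from adaptively collected data (Theorem 5.7). Algorithms designed for bounded rewards can then be run on the transformed rewards.

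## 2 Log-Sum-Exponential Matching

**Notation:** For a finite measure $\mu$ on $\mathbb R$, let $\varphi_\mu(z)=\int e^{izr}\mu(dr)$ and $\bar\mu=\int r\,\mu(dr)$, when these exist. A probability measure is *$\alpha$-clustered* if it gives mass at least $\alpha$ to some closed interval of length one. The letter $C$ denotes universal constants, and $c_\alpha,C_\alpha$ denote positive constants depending only on $\alpha$.

**Main Idea:** The population LSE operator $\lambda^{-1}\log\mathbb E e^{\lambda Z}$ is additive over independent summands. If the importance weight is placed outside the exponential, oblivious noise therefore shifts every policy's LSE by the same amount. Taking $\lambda=it$ makes the expectation finite for every noise law $Q$.

Let $\mu_\pi$ and $\mu_0$ be the clean reward laws under a target policy and the logging policy. The log provides estimates of $\varphi_{\mu_\pi}\varphi_Q$ and $\varphi_{\mu_0}\varphi_Q$. Their ratio is free of noise, and its derivative at zero is $i(\bar\mu_\pi-\bar\mu_0)$.

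A single small $t$ has bias of order $t$ and sampling error of order $1/(t\sqrt n)$, which suggests only the rate $n^{-1/4}$. We must combine many frequencies. However, $\varphi_Q$ can vanish on whole intervals close to zero, so we cross-multiply instead of dividing.

**Motivating example:** Take one context and two actions, with logging probabilities $2/3,1/3$ and clean rewards $0,1$. Independently add $H$ to each reward with probability $1/2$. The original LSE learner minimizes the average of $e^{\lambda wy}$, where $\lambda<0$, $w$ is the weight and $y$ is the observed reward. As $n\to\infty$ and then $H\to\infty$, this average tends to $2/3$ for the first action and to $2/3+e^{3\lambda}/6$ for the second. For every fixed $\lambda<0$, the learner selects the worse action.

## 3 Related Works

**Model-free Estimators:** Sakhi et al. (2024) and Ryu et al. (2025) obtain regret bounds governed by smoothed second moments of the comparator's weighted reward. These bounds, like those of Behnamnia et al. (2025), require at least an integrable observed reward. Our selection rule uses two established devices, a variance penalty (Swaminathan & Joachims, 2015) and a charge for clipped weight (Bottou et al., 2013).

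**Unbounded Reward:** The exponent $\epsilon/(1+\epsilon)$ is optimal for general heavy-tailed noise (Bubeck et al., 2013). Zhong et al. (2021) remove moment assumptions in linear bandits, using symmetric noise and repeated pulls of an arm. Athey et al. (2023) treat thick-tailed experiments through parametric models of the treatment effect. Wang et al. (2020) construct surrogate rewards for noise described by a finite confusion matrix.

**Oblivious Noise:** Consistent regression under overwhelming oblivious outliers is known for well-specified linear models (Bhatia et al., 2017; d'Orsi et al., 2021). The closest result we know is due to Diakonikolas et al. (2023). They estimate the difference between the means of two finite-variance variables observed through a common oblivious noise law. For accuracy $\eta$, they use $\tilde O(\eta^{-5}(C/\alpha)^{2/\eta})$ samples. For nonnegative scalar rewards, our bounds give $O_\alpha(\eta^{-4})$ samples under a second-moment bound and $\tilde O_\alpha(\eta^{-2})$ under boundedness. Our pigeonhole argument over scales is related to their search for an interval whose boundary carries little noise mass.

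**Analytic Tools:** Cross-multiplication is used in blind channel identification (Xu et al., 1995) and in deconvolution with unknown noise (Gassiat et al., 2022). Meister (2007) uses analytic continuation in deconvolution, and Bahmani (2021) estimates means through characteristic functions. We also use classical harmonic measure arguments for slit domains (see Benedicks, 1980), and moment matching for lower bounds (Lepski et al., 1999).

## 4 Problem Formulation

The clean log $(x_k,a_k,r_k)_{k\le n}$ is i.i.d. from $P_X\otimes\pi_0\otimes P_{R|X,A}$. The learner knows $\pi_0$ and observes
$$(x_k,a_k,y_k),\qquad y_k=r_k+\xi_k .$$
The policy class $\Pi$ is finite, and its members have weights $w_\pi=\pi/\pi_0$ with $\mathbb Ew_\pi=1$. The value of a policy is $V(\pi)=\mathbb E[w_\pi R]$.

A constant shift can be moved between the rewards and the noise, so we evaluate the advantage $\Delta(\pi)=V(\pi)-V(\pi_0)$.

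The conditional laws of the clean reward belong to a class $\mathcal P$, to which we attach a bias function $\beta$. We consider two choices.

- $\mathcal P_\infty$ consists of all laws on $[0,1]$, with $\beta(L)=L^{-L}$.
- $\mathcal P_\kappa$, for $\kappa\in(0,1]$, consists of the laws on $[0,\infty)$ with $(1+\kappa)$-th moment at most one, with $\beta(L)=L^{-\kappa}$.

Let $K=K(\alpha)$ be the explicit constant in (4) below, and put $K'=8K/\alpha$. For $L\ge2$, define
$$\|f\|_L^2=\int|f|^2d\omega_L,\qquad \omega_L(dt)=\frac{h}{2t^2}\mathbf 1\{h\le|t|\le\tfrac12\}\,dt,\qquad h=\frac1{KL}.$$
The measure $\omega_L$ has mass at most one.

*OPE scenario:* A *layer* consists of a function $g:[0,\infty)\to[0,M]$ and numbers $M>0$, $L\ge2$, $\tau>0$. For a policy $\pi$, write $g_k=g(w_\pi(a_k,x_k))$ and
$$\hat m=\frac1n\sum_kg_k,\quad \hat v=\frac1n\sum_kg_k^2,\quad S_g(t)=\frac1n\sum_kg_ke^{ity_k},\quad S_0(t)=\frac1n\sum_ke^{ity_k}.$$
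The **LSE matching estimator** is
$$\hat\Delta_g=\hat m(\bar\rho_1-\bar\rho_0),\qquad(\rho_0,\rho_1)\in\operatorname*{arg\,min}_{\mathcal P\times\mathcal P}\big\|S_g\varphi_{\rho_0}-\hat mS_0\varphi_{\rho_1}\big\|_L.\tag{1}$$
This is a convex least-squares problem, and its minimum exists by weak compactness. The target is $\Delta_g=\mathbb E[g(w_\pi)(R-V(\pi_0))]$. We attach the penalty
$$\operatorname{pen}_g=52K'L\big(\sqrt{\hat v\tau}+M\tau\big)+48\hat m\beta(L).$$

*OPL scenario:* Given layers with $\sum_gg(w)\le w$, define
$$\underline\Delta(\pi)=\sum_g\big(\hat\Delta_g+\hat m_g-\operatorname{pen}_g\big)-1,\qquad\hat\pi\in\operatorname*{arg\,max}_{\pi\in\Pi}\underline\Delta(\pi).\tag{2}$$
The regret against a comparator $\pi$ is $V(\pi)-V(\hat\pi)$.

## 5 Theoretical Foundations of LSE Matching

Table 1 compares the guarantees. All proofs are in the appendix.

**Table 1.** Dependence on $n$ for bounded weights and bounded clean rewards. The first three rows also permit action-dependent noise.

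| Method | Condition on the observed reward | Regret bound |
|---|---|---|
| Sakhi et al.; Ryu et al. | Unbiased, finite variance | $\tilde O(n^{-1/2})$ |
| LSE | Unbiased, finite $(1+\epsilon)$-th moment | $O(n^{-\epsilon/(1+\epsilon)})$ |
| LSE, noisy-reward bound | Finite $(1+\epsilon)$-th moment | Does not vanish |
| **LSE matching** | Oblivious noise, no moments | $\Theta_\alpha(n^{-1/2}\log n/\log\log n)$ |

### 5.1 Assumptions

**Assumption 5.1 (Oblivious noise).** The vector $(\xi_1,\dots,\xi_n)$ is independent of the clean log, and its empirical distribution is almost surely $\alpha$-clustered.

**Assumption 5.2 (Clean reward).** For all $(x,a)$, the law $P_{R|X=x,A=a}$ belongs to $\mathcal P$.

Assumption 5.1 allows any deterministic sequence with a cluster, and the cluster's location is unknown. A cluster of length $s$ only replaces $\alpha$ by $\alpha/\lceil s\rceil$. I.i.d. noise from any law satisfies the assumption for some $\alpha>0$, except with exponentially small probability.

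Independence cannot simply be dropped. Noise uniform on a very long interval, applied to one of two contexts, hides the best action in that context.

### 5.2 Regret Bounds

The following lemma is the main tool.

**Lemma 5.3 (Differentiation through unknown noise).** Let $Q$ be $\alpha$-clustered, $L\ge2$ and $f(0)=0$. Then
$$|f'(0)|\le K'L\,\|f\varphi_Q\|_L+3B\beta$$
in each of the following cases.

- **(a)** $f$ is entire, $|f(z)|\le Be^{2|z|}$, and $\beta=L^{-L}$.
- **(b)** $f$ is analytic near the closed unit disc, $|f|\le B$ on that disc, and $\beta=e^{-L}$.
- **(c)** $f$ is continuous on $\mathbb R$, $|f(t)-f'(0)t|\le B|t|^{1+\kappa}$, and $\beta=L^{-\kappa}$.

The factor in front of the norm is linear in $L$ for every $\alpha>0$, wherever the zeros of $\varphi_Q$ lie.

**Proposition 5.4 (Estimation error).** Suppose Assumptions 5.1 and 5.2 hold. Fix a policy and a layer, and put $m=\mathbb Eg(w_\pi)$, $v=\mathbb Eg(w_\pi)^2$ and $s=\sqrt{v\tau}+M\tau$. With probability at least $1-8e^{-n\tau}$,
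$$|\hat\Delta_g-\Delta_g|+|\hat m-m|\le\operatorname{pen}_g\le157K'Ls+48m\beta(L).$$

For $b\in(0,1]$, let $\mathcal L(b)=\min\{L\ge2:L^{-L}\le b\}$. As $b\to0$, we have $\mathcal L(b)\sim\log(1/b)/\log\log(1/b)$. We distinguish three regimes according to the moment order $1+\epsilon$ of the weights and the class $\mathcal P$:
$$\mathcal R(b)=\begin{cases}b,&\text{(i) } \mathcal P=\mathcal P_\infty,\ 0<\epsilon<1,\\ b\,\mathcal L(b),&\text{(ii) }\mathcal P=\mathcal P_\infty,\ \epsilon=1,\\ b^{\kappa/(1+\kappa)},&\text{(iii) }\mathcal P=\mathcal P_\kappa,\ \epsilon=1.\end{cases}\tag{3}$$

**Theorem 5.5 (Regret bounds).** Suppose Assumptions 5.1 and 5.2 hold. Let $\nu\ge2$, $\delta\in(0,1)$ and
$$b=\nu^{\frac1{1+\epsilon}}\Big(\frac{\log(16|\Pi|/\delta)}{n}\Big)^{\frac\epsilon{1+\epsilon}}\le1.$$
Use (2) with the layers of Appendix C.2. With probability at least $1-\delta$, every $\pi\in\Pi$ with $\mathbb Ew_\pi^{1+\epsilon}\le\nu$ satisfies
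$$0\le\Delta(\pi)-\underline\Delta(\pi)\le C_*\mathcal R(b)\qquad\text{and}\qquad V(\pi)-V(\hat\pi)\le C_*\mathcal R(b).$$
Here $C_*=CK'(1-\epsilon)^{-3}$ in regime (i), and $C_*=CK'$ in regimes (ii) and (iii).

**Sketch of Proof:** The true clean laws make the population version of (1) vanish. The fitted laws therefore give a function $f$ for which $f\varphi_Q$ is small and $f'(0)$ measures the estimation error. Lemma 5.3 bounds this derivative. In regime (i), the largest weights dominate the error. They need only constant relative accuracy, so a constant $L$ suffices for them.

**Discussion:** The quantity $b$ is the noiseless rate for bounded rewards. In regime (i), corrupting 99% of the rewards by arbitrary oblivious amounts thus changes the regret bound only by a constant factor. In regime (ii), the tail of the noise has no effect on the exponent $1/2$. The other policies in $\Pi$ need no moment bound.

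### 5.3 Lower Bounds

**Theorem 5.6 (Minimax optimality).** Let $\alpha\in(0,1)$, $\nu\ge2$, $d\in\mathbb N$ and $b=\nu^{1/(1+\epsilon)}(d/n)^{\epsilon/(1+\epsilon)}\le1$. In each regime of (3), there exist

- a context distribution and a logging policy,
- a class of $2^d$ policies, all with $\mathbb Ew_\pi^{1+\epsilon}\le\nu$, and
- a noise distribution satisfying Assumption 5.1,

with the following property. For every learner, even one that knows these objects and may output any policy, some clean reward law satisfying Assumption 5.2 gives
$$\mathbb P\Big(\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)\ge c_\alpha\mathcal R(b)\Big)\ge\frac17 .$$

**Discussion:** Taking $\delta=1/10$ in Theorem 5.5 shows that all three rates are sharp in $n$, $\log|\Pi|$ and $\nu$. In regime (ii), a very small change to a law on $[0,1]$, seen through smooth noise, can imitate a rare jump of length $\ell\asymp_\alpha\mathcal L(b)$. The noise has jumps of that length too, and the learner cannot separate the two.

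### 5.4 Robustness under Adaptive Data Collection

Let $(\mathcal F_k)$ be a filtration. Suppose that $r_k\in[0,1]$ is $\mathcal F_{k-1}$-measurable, and that $\xi_k\sim Q$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. The clean rewards may thus come from any interaction between an algorithm and an environment.

**Theorem 5.7 (Surrogate reward).** Let $Q$ be unknown and $\alpha$-clustered, and let $n\ge2$. From $y_1,\dots,y_n$ and $\alpha$, one can construct $\psi:\mathbb R\to\mathbb R$ such that $|\psi|\le C_\alpha\log n$ and
$$\mathbb E\sup_{r\in[0,1]}\Big|\int\big[\psi(r+\xi)-\psi(\xi)\big]Q(d\xi)-r\Big|\le\frac{C_\alpha\log n}{\sqrt n}.$$

**Corollary 5.8 (Adversarial contextual bandits).** Fix any sequence of $T\ge2$ contexts and clean reward vectors in $[0,1]^{\mathcal A}$, with $\mathcal A$ finite. Suppose the learner sees the chosen action's reward plus i.i.d. noise from an unknown $\alpha$-clustered law. For every finite $\Pi$ with $|\Pi|\ge2$, there is an algorithm with expected cumulative clean regret at most
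$$C_\alpha\log T\,\sqrt{|\mathcal A|\,T\log|\Pi|}.$$

## 6 Conclusion

The additivity of the LSE operator allows oblivious noise to be cancelled, however heavy its tail. For bounded clean rewards, the cost is a constant factor under heavy-tailed weights and a factor of order $\log n/\log\log n$ under square-integrable weights. For heavy-tailed clean rewards, the noise halves the exponent $\kappa/(1+\kappa)$.

## 7 Future Works

**Dependence on $\alpha$:** Our constant is $K(\alpha)=\alpha^{-O(\log\log(1/\alpha))}$ as $\alpha\to0$. We do not claim that this is optimal.

**Computation and tuning:** Rule (2) enumerates $\Pi$ and takes $\alpha,\nu,\epsilon,\mathcal P$ as inputs. Its constants are conservative, and we report no experiments. A tuning-free, oracle-efficient rule with the same sharp rates remains to be found.

# Appendix

## A Theoretical Tools

Symbols introduced inside a proof are local to it. We use two published results.

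**Lemma A.1 (Bernstein's inequality in Hilbert space; Pinelis, 1994).** Let $Z_1,\dots,Z_n$ be independent and centered in a separable Hilbert space, with $\|Z_k\|\le B$ and $\mathbb E\|Z_k\|^2\le v$. With probability at least $1-2e^{-n\tau}$,
$$\Big\|\frac1n\sum_kZ_k\Big\|\le\sqrt{2v\tau}+\frac23B\tau .$$

**Lemma A.2 (Exp4; Auer et al., 2002).** For any fixed sequence of $n$ contexts and reward vectors in $[0,1]^{\mathcal A}$, suitably tuned Exp4, run on $\Pi$ together with the uniform policy, has expected regret at most $C\sqrt{|\mathcal A|n\log(|\Pi|+1)}$.

## B Proof of Lemma 5.3

Define
$$\begin{gathered}a=\alpha^2/2,\qquad A=\sqrt{2\log(16/a)},\qquad\gamma=\log(16eA/a),\\ K_0=82\gamma A,\qquad N=1+\log_{5/4}(1/a),\qquad K=256\gamma(2K_0)^N/a.\end{gathered}\tag{4}$$
Put $r_*=32h/a$. Since $K\ge64A/a$, we have $Ar_*\le1/(2L)$.

We may assume $B>0$. Let $P(z)=f(z)/z$, with $P(0)=f'(0)$, and set
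$$T=\max\Big\{\frac{2\|f\varphi_Q\|_L}{h\sqrt a},\,B\beta\Big\},\qquad E=\{t\in[-\tfrac12,\tfrac12]:|P(t)|\le T\}.$$
Because $2\sqrt2\,e\le8$, it suffices to prove $|P(0)|\le eT$.

**Step 1: The set $E$ is thick.** Let $Z$ be the difference of two independent draws from $Q$, and put
$$u(t)=|\varphi_Q(t)|^2=\mathbb E\cos(tZ),\qquad q(r)=\mathbb Ee^{-r^2Z^2/2}.$$
The function $q$ is continuous and nonincreasing. Since $\mathbb P(|Z|\le1)\ge\alpha^2$, we have $a\le q\le1$ on $[0,1]$.

The definition of $T$ gives $\int_{h\le|t|\le1/2}|P|^2u\,dt\le ahT^2/2$. By Markov's inequality, and adding the interval $(-h,h)$,
$$\big|\{t\in[-\tfrac12,\tfrac12]:u(t)\ge a/4\}\setminus E\big|\le4h.\tag{5}$$

Let $r\ge r_*$ and $I=[x-Ar,x+Ar]\subset[-\frac12,\frac12]$. We claim that
$$|E\cap I|\ge ar/8\tag{6}$$
under either of the following conditions:

1. $x=0$;
2. $|x|\le R$, $r\le R\le\frac12$ and $q(r)\le\frac54q(2R)$.

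For a standard normal $G$, we have $\mathbb Eu(x+rG)=\mathbb E[\cos(xZ)e^{-r^2Z^2/2}]$. Under condition 1, this is $q(r)\ge a$.

Under condition 2, use $\cos s\ge3e^{-s^2/2}-2$. For $|s|\le2$, convexity in $s^2$ bounds the right side by $1-s^2/2$. For $|s|>2$, the right side is below $-1$. Hence
$$\mathbb Eu(x+rG)\ge3q(2R)-2q(r)\ge a/2.$$

In both cases, $u\le1$ implies $\mathbb P(u(x+rG)\ge a/4)\ge a/4$. Also $\mathbb P(|G|>A)\le a/8$, and the density of $x+rG$ is at most $1/(2r)$. Thus $|\{u\ge a/4\}\cap I|\ge ar/4$. Subtracting (5) and using $4h\le ar/8$ proves (6).

Taking $x=0$ and $r=r_*$ gives a point $t\in E$ with $|t|\le1/L$. In case (c), this yields $|P(0)|\le T+BL^{-\kappa}\le2T$, as required. It remains to treat (a) and (b).

**Step 2: A harmonic measure bound.** The function $v=\log^+(|P|/T)$ is continuous, nonnegative and subharmonic, and it vanishes on $E$. Write $v^*(r)=\max_{|z|\le r}v(z)$.

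For an interval satisfying (6), put $\rho=Ar$, $F=E\cap I$ and
$$U(z)=\gamma+\frac1{|F|}\int_F\log\frac{|z-t|}{\rho}\,dt .$$
This function is harmonic off $F$. Among sets of a given measure, the integral is smallest for an interval centered at $\operatorname{Re}z$. Therefore $U\ge\gamma+\log(|F|/(2e\rho))\ge0$.

We also have $U(z)\le\gamma+\log(1+|z-x|/\rho)$. On the circle $|z-x|=\Lambda\rho$, with $\Lambda\ge2$, we have $U\ge\gamma+\log(\Lambda-1)$. If $P$ is analytic on the corresponding closed disc, the maximum principle on the disc minus $F$ gives
$$v(z)\le\frac{\gamma+\log(1+|z-x|/\rho)}{\gamma+\log(\Lambda-1)}\ \max_{|z'-x|\le\Lambda\rho}v(z'),\qquad|z-x|\le\Lambda\rho.\tag{7}$$

**Step 3: Linear decay where $q$ is nearly constant.** We claim that if $r_*\le r\le R\le\frac12$ and $q(r)\le\frac54q(2R)$, then
$$v^*(r)/r\le K_0\,v^*(R)/R.\tag{8}$$
If $\rho=Ar>R/6$, this follows from monotonicity of $v^*$. Assume $\rho\le R/6$ and define
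$$H(z)=\frac{2|\operatorname{Im}z|}{R}+\frac{\operatorname{Re}(z^2)}{R^2}.$$
On $|z|\le R$, the function $H$ is harmonic off the real axis, is $(4/R)$-Lipschitz, and satisfies $H(z)\ge|z|^2/R^2$.

Let $S$ be the maximum of $v-4v^*(R)H$ on this disc. That function is nonpositive for $|z|\ge R/2$ and subharmonic on each open half-disc. So if $S>0$, the maximum is attained at a real point $x_0$ with $|x_0|<R/2$.

The disc $|z-x_0|\le3\rho$ then lies in $|z|\le R$. On it, maximality and the Lipschitz bound give
$$v(z)\le v(x_0)+48v^*(R)\rho/R .$$
Condition 2 holds at $x_0$. Applying (7) with $\Lambda=3$ and $z=x=x_0$ gives
$$v(x_0)\le\frac{\gamma}{\gamma+\log2}\Big(v(x_0)+\frac{48v^*(R)\rho}{R}\Big).$$
Hence $S\le v(x_0)\le70\gamma A\,v^*(R)r/R$. This bound on $S$ is trivial if $S\le0$.

Finally, $H\le3r/R$ on $|z|\le r$. So $v^*(r)\le(70\gamma A+12)v^*(R)r/R$, which proves (8).

**Step 4: Only $N$ ranges of scales are needed.** Start from $s_0=1$. While $s_j>r_*$, define
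$$r_j=\min\{r\ge r_*:q(r)\le\tfrac54q(s_j)\},\qquad s_{j+1}=\min\{r_j,s_j/2\}.$$
If $r_j\le s_j/2$, apply (8) with $R=s_j/2$. Otherwise use monotonicity of $v^*$. In both cases,
$$v^*(s_{j+1})/s_{j+1}\le2K_0\,v^*(s_j)/s_j .$$
If $s_{j+1}>r_*$, then $r_j>r_*$, and continuity gives $q(s_{j+1})\ge q(r_j)=\frac54q(s_j)$. Since $a\le q\le1$, the procedure stops within $N$ steps at a radius in $(0,r_*]$. Consequently,
$$v(0)\le(2K_0)^Nr_*\,v^*(1).\tag{9}$$

**Step 5: Conclusion.** In case (b), $|P|\le B$ on the unit circle and $T\ge Be^{-L}$. Thus $v^*(1)\le L$.

In case (a), $v^*(L)\le L\log L+2L\le4L\log L$. Apply (7) with $x=0$, $\rho=\frac12$ and $\Lambda=2L$, which is allowed because $1/(2A)\ge r_*$. This gives
$$v^*(1)\le\frac{\gamma+\log3}{\log L}\,4L\log L\le8\gamma L .$$
In both cases, (9) and (4) yield $v(0)\le(2K_0)^N\cdot\frac{32}{aKL}\cdot8\gamma L=1$. Hence $|P(0)|\le eT$. ∎

## C Proofs of the Regret Bounds

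### C.1 Proof of Proposition 5.4

Condition on the noise, and let $Q$ be its empirical distribution. The case $m=0$ is trivial, so assume $m>0$.

Let $\mu_0$ be the law of $R$ under $\pi_0$, and let $\mu_1(\cdot)=\mathbb E[g(w_\pi)\mathbf 1\{R\in\cdot\}]/m$. Both are mixtures of conditional reward laws, so both belong to $\mathcal P$. By definition and independence,
$$\Delta_g=m(\bar\mu_1-\bar\mu_0),\qquad\mathbb ES_g=m\varphi_{\mu_1}\varphi_Q,\qquad\mathbb ES_0=\varphi_{\mu_0}\varphi_Q .$$

The summand $g_ke^{ity_k}$ has norm at most $g_k$, and $m\le\min(\sqrt v,M)$. Four applications of Lemma A.1 show that, with probability at least $1-8e^{-n\tau}$,
$$\|S_g-\mathbb ES_g\|_L\le2s,\quad m\|S_0-\mathbb ES_0\|_L\le2s,\quad|\hat m-m|\le2s,\quad|\hat v-v|\le2Ms.\tag{10}$$

For any $\rho_0,\rho_1\in\mathcal P$, set $f_\rho=m(\varphi_{\mu_1}\varphi_{\rho_0}-\varphi_{\mu_0}\varphi_{\rho_1})$. Then
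$$S_g\varphi_{\rho_0}-\hat mS_0\varphi_{\rho_1}-f_\rho\varphi_Q=(S_g-\mathbb ES_g)\varphi_{\rho_0}-(\hat m-m)S_0\varphi_{\rho_1}-m(S_0-\mathbb ES_0)\varphi_{\rho_1}.$$
On the event (10), the right side has norm at most $6s$. The choice $(\mu_0,\mu_1)$ gives $f_\rho=0$, so the minimum in (1) is at most $6s$. The minimizer therefore satisfies $\|f_\rho\varphi_Q\|_L\le12s$. Moreover,
$$f_\rho(0)=0,\qquad f_\rho'(0)=i\big(\Delta_g-m(\bar\rho_1-\bar\rho_0)\big).$$

The function $f_\rho/m$ is a difference of two characteristic functions, each of a sum of two independent variables with laws in $\mathcal P$.

- For $\mathcal P_\infty$, this gives $|f_\rho(z)|\le2me^{2|z|}$.
- For $\mathcal P_\kappa$, each sum has $(1+\kappa)$-th moment at most $4$. Since $|e^{ix}-1-ix|\le2|x|^{1+\kappa}$, we get $|f_\rho(t)-f_\rho'(0)t|\le16m|t|^{1+\kappa}$.

Apply Lemma 5.3 with $B=16m$. Using $|\bar\rho_1-\bar\rho_0|\le1$, $m\le\hat m+2s$ and $K'\ge100$,
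$$|\hat\Delta_g-\Delta_g|+|\hat m-m|\le4s+12K'Ls+48m\beta(L)\le13K'Ls+48\hat m\beta(L).\tag{11}$$

Finally, write $x=\sqrt{v\tau}$, $\hat x=\sqrt{\hat v\tau}$ and $z=M\tau$. By (10), $|\hat x^2-x^2|\le2z(x+z)$. This implies $\hat x\le x+2z$ and $x\le\hat x+3z$, so $s/4\le\hat x+z\le3s$.

The lower estimate and (11) prove the first claimed inequality. The upper estimate and $\hat m\le m+2s$ prove the second. ∎

### C.2 Proof of Theorem 5.5

Let $\tau_0=\log(16|\Pi|/\delta)/n$ and $M_0=b/\tau_0$, so that $\nu M_0^{-\epsilon}=b$.

**The layers.** In regimes (ii) and (iii), use the single function $g(w)=\min(w,M_0)$ with parameters $M_0,\tau_0$. Take $L=\mathcal L(b)$ in (ii) and $L=2b^{-1/(1+\kappa)}$ in (iii).

In regime (i), let $M_j=4^{-j}M_0$, and let $J$ be the least index with $M_J\le b$. For $0\le j<J$, use
$$g^{(j)}(w)=\min(w,M_j)-\min(w,M_{j+1}),\qquad L_j=j+8,\qquad\tau_j=(j+1)\tau_0,$$
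with bound $M_j$. In every regime, the sum $G$ of the layer functions satisfies $G(w)\le w$.

**Reduction to the penalties.** Proposition 5.4 holds for all policies and layers simultaneously, except with probability at most $8|\Pi|\sum_{j\ge0}e^{-(j+1)n\tau_0}\le\delta$. Work on this event.

Let $r(x,a)\in[0,1]$ be the mean clean reward. Since $\mathbb Ew_\pi=1$,
$$\Delta(\pi)+1-\sum_g(\Delta_g+m_g)=\mathbb E\big[(w_\pi-G(w_\pi))\,(r(X,A)-V(\pi_0)+1)\big].$$
The second factor lies in $[0,2]$. Hence every $\pi\in\Pi$ satisfies
$$0\le\Delta(\pi)-\underline\Delta(\pi)\le2\,\mathbb E[w_\pi-G(w_\pi)]+2\sum_g\operatorname{pen}_g.\tag{12}$$
Also $\Delta(\hat\pi)\ge\underline\Delta(\hat\pi)\ge\underline\Delta(\pi)$, so the right side of (12) bounds the regret against $\pi$.

Now assume $\mathbb Ew_\pi^{1+\epsilon}\le\nu$. Then $\mathbb E(w_\pi-M)_+\le\nu M^{-\epsilon}$ for all $M>0$, which gives $\mathbb E[w_\pi-G(w_\pi)]\le2b$.

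**Regimes (ii) and (iii).** Here $v\le\nu$, $m\le1$ and $s\le2b$. The penalty is at most $314K'Lb+48\beta(L)$. For the stated choices of $L$, this is at most $CK'\mathcal R(b)$.

**Regime (i).** Here $v_j\le\nu M_j^{1-\epsilon}$ and $m_j\le\nu M_{j+1}^{-\epsilon}\le4^{j+1}b$. Therefore
$$s_j\le2(j+1)2^{-j(1-\epsilon)}b,\qquad m_j\beta(L_j)\le4^{j+1}8^{-j-8}b .$$
Summing the penalties gives
$$\sum_g\operatorname{pen}_g\le CK'b\sum_{j\ge0}(j+1)^22^{-j(1-\epsilon)}\le CK'b(1-\epsilon)^{-3}.\qquad∎$$

## D Proof of Theorem 5.6

Put $\zeta=(1-\alpha)/200$.

**A reduction by Assouad's method.** Suppose $Q$ gives mass at least $1-2\zeta$ to a unit interval. Suppose also that $\mu,\mu_+,\mu_-\in\mathcal P$ satisfy
$$\bar\mu_\pm=\bar\mu\pm\eta,\qquad\chi^2(\mu_\pm*Q\,\|\,\mu*Q)\le\chi .$$

Use two actions and $d$ contexts of probability $p/d$ each. On these contexts, let $\pi_0(1|j)=1/W$ with $W\ge2$. Action $0$ has clean law $\mu$, and action $1$ in context $j$ has law $\mu_{s_j}$, for unknown signs $s_j$.

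An additional context carries the remaining probability. There both actions have law $\mu$ and all policies in $\Pi$ agree with $\pi_0$. Let $\Pi$ contain all deterministic choices on the first $d$ contexts. Then $\mathbb Ew_\pi^{1+\epsilon}\le pW^\epsilon+1-p$.

First let the noise be i.i.d. from $Q$, and assume
$$\frac{np}{dW}\,\chi\le\frac1{32}.\tag{13}$$
The Kullback–Leibler divergence from the law of the log to the law in which $\mu_{s_j}$ is replaced by $\mu$ is then at most $1/32$. By Pinsker's inequality and the triangle inequality, flipping one sign changes the law of the log by at most $1/4$ in total variation.

The regret equals $p\eta Y$, where $Y\in[0,1]$ is the output policy's probability of the worse action, averaged over the $d$ contexts. Under uniform signs, $\mathbb EY\ge3/8$. Hence $\mathbb P(Y\ge1/4)\ge1/6$ for some sign vector.

By Markov's inequality, the noise is $\alpha$-clustered with probability at least $0.99$. Condition it on this event. This preserves independence from the clean log and changes probabilities by at most $0.01$. Assumption 5.1 now holds, and the regret is at least $p\eta/4$ with probability at least $1/7$.

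**Regime (i).** Take $Q=\delta_0$, $p=b/2$ and $W=bn/d$. Then $W^\epsilon=\nu/b\ge2$ and $pW^\epsilon+1-p\le\nu$. Bernoulli laws with means $\frac12$ and $\frac12\pm\frac18$ have $\chi=1/16$, so (13) holds. The regret bound is $b/64$.

In the other two regimes, take $p=1$ and $W=\nu$. Condition (13) becomes $\chi\le b^2/32$. Let $G$ be geometric, with $\mathbb P(G=j)=(1-\zeta)\zeta^j$ for $j\ge0$.

**Regime (iii).** Put $\theta=\zeta b/8$ and $\ell=(2\theta)^{-1/(1+\kappa)}$. Let $Q$ be the law of $\ell G$, and set
$$\mu=(1-\theta)\delta_0+\theta\delta_\ell,\qquad\mu_\pm=\mu\pm\theta(\delta_\ell-\delta_0).$$
These laws belong to $\mathcal P_\kappa$. Since $|(\delta_\ell-\delta_0)*Q|\le Q/\zeta$ and $\mu*Q\ge Q/2$, we can take $\chi=2\theta^2/\zeta^2=b^2/32$. The gap is $\eta=\theta\ell\ge c_\alpha b^{\kappa/(1+\kappa)}$.

**Regime (ii).** We replace $\delta_\ell$ by a signed measure on $[0,1]$ that looks similar after smoothing.

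The function
$$F(z)=\frac{\cosh1-\cos z}{1+z^2}$$
is entire. It satisfies $|F(z)|\le Ce^{|\operatorname{Im}z|}/(1+|z|^2)$, and $F(x)\ge1/(2+2x^2)$ for real $x$. Combining these bounds with
$$1+x^2\le2(1+|z|^2)(1+|x+z|^2)$$
gives a universal $C_0$ such that $|F(x+z)|\le C_0e^{2|z|}F(x)$ for all real $x$ and complex $z$.

Choose $B=B(\alpha)\ge1$ so that the density proportional to $F(Bx)$ gives mass at least $1-\zeta$ to $[-\frac12,\frac12]$. For $\ell\ge1$, let $Q$ be the law of a draw from this density plus an independent $\ell G$. Then $Q[-\frac12,\frac12]\ge1-2\zeta$. The density $q$ of $Q$ is entire and satisfies
$$|q(y+z)|\le C_0e^{2B|z|}q(y),\qquad q(y-\ell)\le q(y)/\zeta.\tag{14}$$

Let $D=\lceil8B\ell\rceil$. Let $c_0,\dots,c_D$ be the Lagrange coefficients that evaluate a polynomial of degree at most $D$ at $\ell$ from its values at the points $j/D$. Define
$$\sigma=\sum_{j=0}^Dc_j\delta_{j/D}-\delta_0 .$$
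This signed measure on $[0,1]$ has mass zero and first moment $\ell$. Since $|c_j|\le(\ell D)^D/(j!(D-j)!)$, its total variation satisfies $\|\sigma\|\le2(2e\ell)^D$.

The interpolation remainder formula, followed by Cauchy's estimate on circles of radius $e\ell$ and (14), gives
$$\Big|q(y-\ell)-\sum_jc_jq(y-j/D)\Big|\le\ell^{D+1}\max_{0\le s\le\ell}\frac{|q^{(D+1)}(y-s)|}{(D+1)!}\le C_0e^{2B(1+e)\ell-D-1}q(y)\le C_0q(y).$$
Hence $|\sigma*q|\le(C_0+1/\zeta)q$.

Set $\mu=|\sigma|/\|\sigma\|$ and $\mu_\pm=\mu\pm\theta\sigma$. These are probability laws on $[0,1]$ whenever $\theta\|\sigma\|\le1$. By (14), $\mu*q\ge q/(C_0e^{2B})$, so we can take $\chi=C_\alpha\theta^2$.

Choose $\ell=\max\{1,\mathcal L(b)/(9B)\}$ and $\theta=cb$, where $c\le\frac12$ is small and depends only on $\alpha$. Then (13) holds. It remains to check $\theta\|\sigma\|\le1$.

- If $\ell=1$, this holds for small enough $c$.
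- If $\ell>1$, then $\mathcal L(b)>2$, and $(2e\ell)^D\le(2e\ell)^{9B\ell}\le\mathcal L(b)^{\mathcal L(b)}=1/b$.

The gap is $\eta=\theta\ell\ge c_\alpha b\,\mathcal L(b)$. ∎

## E Proofs for Adaptive Data Collection

### E.1 Proof of Theorem 5.7

**Construction.** Use the constants $K,K'$ for $\alpha/4$. Put $L=2+\log n$ and $J=\lceil\log_2n\rceil$. Among the functions $g\in L_2(\omega_L)$ satisfying
$$\|g\|_L\le K'L,\qquad\Big|\int t^jS_0(t)g(t)\,d\omega_L-\mathbf 1\{j=1\}\Big|\le3e^{-L}\quad(1\le j\le J),\tag{15}$$
choose the one of least norm. If there is none, take $g=0$. Define
$$\psi(y)=\operatorname{Im}\int e^{ity}g(t)\,\omega_L(dt).$$
Then $|\psi|\le K'L$.

**Feasibility.** By Chernoff's bound, at least $\alpha n/2$ noise values lie in a common unit interval, except with probability $e^{-\alpha n/8}$. The corresponding observations lie in an interval of length two. On this event, the empirical law of the $y_k$ is $(\alpha/4)$-clustered, and its characteristic function is $S_0$.

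For $f(z)=\sum_{j=1}^Jc_jz^j$, Lemma 5.3(b) gives
$$|c_1|\le K'L\|fS_0\|_L+3e^{-L}\sum_j|c_j| .$$
Apply the Hahn–Banach theorem to the functional $(fS_0,c)\mapsto c_1$ in $L_2(\omega_L)\oplus\mathbb C^J$, with the norm on the right side. It yields $g$ and $\theta_1,\dots,\theta_J$, with $\|g\|_L\le K'L$ and $|\theta_j|\le3e^{-L}$, such that
$$c_1=\int fS_0g\,d\omega_L+\sum_j\theta_jc_j\qquad\text{for all }c.$$
Taking monomials shows that (15) is feasible.

**Accuracy.** Let $\mu$ be the empirical law of the clean rewards. For $|z|\le1$, we have $\operatorname{Re}\varphi_\mu(z)\ge e^{-1}\cos1$. Thus, for each $r\in[0,1]$,
$$f_r(z)=\frac{e^{izr}-1}{\varphi_\mu(z)}$$
is analytic near the closed unit disc and bounded by $9$ on it. It satisfies $f_r(0)=0$ and $f_r'(0)=ir$.

The Taylor coefficients of $f_r$ are at most $9$ in modulus, and $\omega_L$ is supported in $[-\frac12,\frac12]$. So (15) gives
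$$\Big|\int f_rS_0g\,d\omega_L-ir\Big|\le27Je^{-L}+9K'L\,2^{-J}.$$
On the other hand, Fubini's theorem gives
$$\int[\psi(r+\xi)-\psi(\xi)]Q(d\xi)=\operatorname{Im}\int f_r\,\varphi_\mu\varphi_Q\,g\,d\omega_L .$$
Replacing $\varphi_\mu\varphi_Q$ by $S_0$ changes the last integral by at most $9K'L\|S_0-\varphi_\mu\varphi_Q\|_L$, uniformly in $r$.

Finally,
$$S_0(t)-\varphi_\mu(t)\varphi_Q(t)=\frac1n\sum_ke^{itr_k}\big(e^{it\xi_k}-\varphi_Q(t)\big)$$
is an average of martingale differences with second moments at most one. Hence $\mathbb E\|S_0-\varphi_\mu\varphi_Q\|_L\le n^{-1/2}$. When (15) is infeasible, $\psi=0$ and the error is at most one. Adding these contributions proves the theorem. ∎

### E.2 Proof of Corollary 5.8

Play the first two rounds arbitrarily. For $n=2,4,8,\dots$, construct $\psi$ from the first $n$ observations. On rounds $n+1,\dots,\min(2n,T)$, run a fresh copy of Exp4 on $\psi(y_k)$, affinely rescaled to $[0,1]$.

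Condition on the first $n$ rounds and on the noise of this epoch. The transformed reward vectors $a\mapsto\psi(r_k(a)+\xi_k)$ are then fixed. By Lemma A.2, the expected transformed regret against any $\pi\in\Pi$ is at most $C_\alpha\log n\sqrt{|\mathcal A|n\log|\Pi|}$.

Now average over the noise. Each $\xi_k$ is independent of $\psi$ and of the action in round $k$. The constant $\int\psi\,dQ$ cancels between the learner and $\pi$. By Theorem 5.7, the expected clean and transformed regrets of the epoch therefore differ by at most $2C_\alpha\sqrt n\log n$. Summing over the epochs completes the proof. ∎
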